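\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage{braket}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\tA}{\tilde{A}}
\newcommand{\tB}{\tilde{B}}
\newcommand{\tC}{\tilde{C}}
\newcommand{\tG}{\tilde{G}}
\newcommand{\tk}{\tilde{\kappa}}
\newcommand{\dw}{\delta\omega}

\begin{document}

\title{A short derivation of the single-photon response of a coherent feedback network of cavity-mediated double quantum dot qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns a lossless coherent feedback network made of two double quantum dot (DQD) qubits, a cavity and a beamsplitter. Dong, Cui and Zhang showed that if the network starts in its ground state and receives one photon, then its steady-state output is one photon, whose spectrum is the input spectrum multiplied by a transfer function. Their proof, like the later one for $N$ qubits, establishes stability of a linear model and then applies stable inversion. We give a proof that needs neither step. It computes a single overlap and uses only that the evolution is unitary and that the transfer function has modulus one. It covers every square-integrable pulse and all detunings and couplings without case distinctions, and it gives convergence in norm. The same computation, with an energy balance added, also yields their results on emission into the vacuum and on full inversion of a resonant qubit.

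\textbf{keywords.} single-photon state, quantum coherent feedback network, double quantum dot qubit, all-pass transfer function, quantum stochastic differential equation
\end{abstract}

\section{Introduction}\label{sec:intro}

Photons carry information between the nodes of a quantum network, so one needs to know what a node does to a photon that passes through it. For stable linear quantum systems, Zhang and James \cite{ZJ13} showed that the pulse shape is transformed by the transfer function. Pan, Zhang and James \cite{PZJ16} extended this to a class of finite-level systems, again under a stability condition. In both works the initial condition is removed by letting the initial time $t_0$ tend to $-\infty$, and the output state is recovered by stable inversion of an operator-valued convolution.

Dong, Cui and Zhang \cite{DCZ20} treated two DQD qubits coupled through a cavity, a device realized in \cite{Van18}, with a feedback loop closed by a beamsplitter. The linear model of this network is not always Hurwitz stable. Their proof of the output formula \cite[Theorem 1]{DCZ20} therefore locates the eigenvalues with a generalized Routh table and the Sign Pair Criterion, diagonalizes the system matrix in the marginal case, and then appeals to \cite{ZJ13,PZJ16}. The simplest proof we know is that of Dong, Zhang, Wu and Wu \cite[Theorem 4.1]{DZWW21}, which is written for $N$ qubits. It splits off the dark modes by an explicit orthogonal transformation, tests the remaining subsystem for controllability, deduces that this subsystem is Hurwitz stable, and finishes with the stable inversion lemma of \cite{ZJ13}.

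Several ingredients used below are well known. Linear equations for the amplitudes of a single excitation are standard in quantum optics; see, e.g., \cite{FYL00}. Fan, Kocaba\c{s} and Shen \cite{FKS10} solve such equations for one qubit at a fixed frequency to obtain the scattering matrix, taking the existence of the scattering limit as given. That passive systems are all-pass is also known \cite{G14}. The identification of a scattering matrix with a transfer function belongs to Lax--Phillips theory \cite{LP67}, and working with a dense set of wave packets that avoid exceptional frequencies is a common device in scattering theory \cite{RS79}. No theorem from these works is assumed here. The contribution of this paper is a way of combining these ideas in which the stability problem does not arise.

Firstly, we prove \cite[Theorem 1]{DCZ20}; see Theorem \ref{thm:main}. The earlier proofs start the system at rest and must show that the transient dies out. We start it instead on a trajectory defined for all times, written down in the frequency domain, so that there is no transient. This changes the initial state by a vector that tends to zero, and unitarity keeps that error small forever. It then suffices to check that one overlap tends to $1$. The whole proof is Lemma \ref{lem:amp} and the three steps after it.

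Secondly, we recover the other two theorems of \cite{DCZ20} from the same lemma and an energy balance. These describe the decay of an excited qubit into the vacuum (Theorem \ref{thm:emit}) and the excitation of a qubit by a shaped photon at mutual resonance (Theorem \ref{thm:inv}). Theorem \ref{thm:main} does not depend on them.

Section \ref{sec:pre} fixes the framework and Section \ref{sec:model} describes the network. The main theorem is proved in Section \ref{sec:state}. Emission and inversion are treated in Sections \ref{sec:emit} and \ref{sec:inv}, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

\emph{Notation}. For $\zeta,\xi\in L^2(\mathbb{R})$ we write $\langle\zeta,\xi\rangle=\int\zeta^\ast(t)\xi(t)dt$. The Fourier transform is
\[
\xi[i\omega]=\frac{1}{\sqrt{2\pi}}\int_{-\infty}^{\infty}e^{-i\omega t}\xi(t)dt .
\]
It is unitary, and it turns $d/dt$ into multiplication by $i\omega$. The standard basis of $\mathbb{C}^3$ is $u_1,u_2,u_3$, and $|x|$ is the Euclidean norm.

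\subsection{Single-photon states}

Let $b(t)$ be the annihilation operator of the field and $\ket{\Phi_0}$ its vacuum. For $\xi\in L^2(\mathbb{R})$ put $\ket{\Phi_\xi}=\int\xi(t)b^\dagger(t)dt\ket{\Phi_0}$. Then
\begin{equation}\label{eq:photon}
\braket{\Phi_\zeta|\Phi_\xi}=\langle\zeta,\xi\rangle,\qquad b(t)\ket{\Phi_0}=0,\qquad b(t)\ket{\Phi_\xi}=\xi(t)\ket{\Phi_0}.
\end{equation}
When $\|\xi\|=1$, the vector $\ket{\Phi_\xi}$ is the single-photon state with pulse shape $\xi$.

\subsection{Joint evolution of system and field}

Consider a system with parameters $(S,L,H)=(1,L,H)$, and set $K=-iH-\frac12L^\dagger L$. As in \cite{DCZ20}, the dynamics is by definition a unitary solution $U=U(t,t_0)$ of the quantum stochastic differential equation
\begin{equation}\label{eq:qsde}
dU=\left\{Kdt+LdB^\dagger(t)-L^\dagger dB(t)\right\}U,\qquad U(t_0,t_0)=I,
\end{equation}
where $B(t)=\int_{t_0}^tb(r)dr$. See \cite{HP84} for this framework and \cite{BvHS08} for atom--cavity models. In terms of matrix elements, \eqref{eq:qsde} says that $\bra{\phi}U\ket{\psi}$ is absolutely continuous in $t$ and that, almost everywhere,
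\begin{equation}\label{eq:weak}
\frac{d}{dt}\bra{\phi}U\ket{\psi}=\bra{\phi}KU\ket{\psi}+\bra{\phi}b^\dagger(t)LU\ket{\psi}-\bra{\phi}L^\dagger U\,b(t)\ket{\psi}.
\end{equation}
The operators to the left of $U$ act on the bra. This is the usual meaning of the It\^{o} integrals in \eqref{eq:qsde}. It is normally stated for exponential vectors $\ket{\Phi_0}+\epsilon\ket{\Phi_\xi}+O(\epsilon^2)$, and differentiating at $\epsilon=0$ gives it for single-photon vectors. We use \eqref{eq:weak} only for vectors that contain at most one excitation. Apart from \eqref{eq:weak}, the only property of $U$ that we need is unitarity.

Given an initial joint state $\ket{\psi}$, the \emph{steady-state output field state} is the limit of $\mathrm{Tr}_{\rm sys}[U\ket{\psi}\bra{\psi}U^\dagger]$ as $t_0\to-\infty$ and $t\to\infty$, as in \cite{ZJ13,PZJ16}.

\section{The feedback network}\label{sec:model}

The $k$th qubit has ground state $\ket{g_k}$, excited state $\ket{e_k}$, and operators $\sigma_{-,k}=\ket{g_k}\bra{e_k}=\sigma_{+,k}^\dagger$. The cavity has annihilation operator $a$ and decay rate $\kappa>0$, and the beamsplitter has reflection parameter $0\le\mu<1$. With $\tk=\frac{1-\mu}{1+\mu}\kappa>0$, the closed loop of \cite[Section 3]{DCZ20} has $S=1$, $L=\sqrt{\tk}\,a$ and
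\begin{equation}\label{eq:H}
H=\dw_r\,a^\dagger a-\sum_{k=1}^2\dw_k\,\sigma_{+,k}\sigma_{-,k}+\sum_{k=1}^2\Gamma_k\left(\sigma_{-,k}a^\dagger+\sigma_{+,k}a\right).
\end{equation}
The detunings $\dw_1,\dw_2,\dw_r$ and the couplings $\Gamma_1,\Gamma_2$ are arbitrary real numbers. We keep the sign convention $\sigma_z=\ket{g}\bra{g}-\ket{e}\bra{e}$ of \cite{DCZ20}, and we have subtracted the constant $\frac12(\dw_1+\dw_2)$ from the Hamiltonian used there. This multiplies $U$ by a global phase and changes no density operator.

We name the joint vectors with at most one excitation as follows:
\begin{gather*}
\ket{\Phi}=\ket{g_1g_20}\otimes\ket{\Phi_0},\qquad \ket{1_\xi}=\ket{g_1g_20}\otimes\ket{\Phi_\xi},\\
\ket{E_1}=\ket{e_1g_20}\otimes\ket{\Phi_0},\quad \ket{E_2}=\ket{g_1e_20}\otimes\ket{\Phi_0},\quad \ket{E_3}=\ket{g_1g_21}\otimes\ket{\Phi_0}.
\end{gather*}
For $x\in\mathbb{C}^3$ let $\ket{E(x)}=\sum_jx_j\ket{E_j}$. Define
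\begin{equation}\label{eq:ABC}
\tA=\begin{bmatrix} i\dw_1&0&-i\Gamma_1\\ 0&i\dw_2&-i\Gamma_2\\ -i\Gamma_1&-i\Gamma_2&-i\dw_r-\frac{\tk}{2}\end{bmatrix},\qquad
\tC=\begin{bmatrix}0&0&\sqrt{\tk}\end{bmatrix},\qquad \tB=-\tC^\top .
\end{equation}
Applying $H$, $L$ and $L^\dagger$ to the vectors above gives
\begin{equation}\label{eq:table}
\begin{gathered}
\bra{\Phi}K=\bra{1_\zeta}K=0,\qquad \bra{\Phi}L^\dagger=\bra{1_\zeta}L^\dagger=0,\\
\bra{E_j}K=\sum_l\tA_{jl}\bra{E_l},\qquad \bra{E_j}L^\dagger=-\tB_j\bra{\Phi},\qquad \bra{\Phi}L=\sum_l\tC_l\bra{E_l}.
\end{gathered}
\end{equation}

The transfer function of \cite{DCZ20} is
\begin{equation}\label{eq:G}
\tG[s]=\frac{2\Gamma_1^2(s-i\dw_2)+2\Gamma_2^2(s-i\dw_1)+(s-i\dw_1)(s-i\dw_2)(2s-\tk+2i\dw_r)}{2\Gamma_1^2(s-i\dw_2)+2\Gamma_2^2(s-i\dw_1)+(s-i\dw_1)(s-i\dw_2)(2s+\tk+2i\dw_r)}.
\end{equation}
For real $\omega\notin\{\dw_1,\dw_2\}$, divide the numerator and the denominator by $2(s-i\dw_1)(s-i\dw_2)$ and put $s=i\omega$. This gives
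\begin{equation}\label{eq:allpass}
\tG[i\omega]=\frac{i\theta(\omega)-\tk/2}{i\theta(\omega)+\tk/2},\qquad \theta(\omega)=\omega+\dw_r-\sum_{k=1}^2\frac{\Gamma_k^2}{\omega-\dw_k}.
\end{equation}
Since $\theta(\omega)$ is real, the denominator is nonzero and $|\tG[i\omega]|=1$.

\section{The output state for a single-photon input}\label{sec:state}

We first read off from \eqref{eq:weak} the matrix elements that will be needed.

\begin{lemma}\label{lem:amp}
Let $\xi,\zeta\in L^2(\mathbb{R})$, let $x$ be any solution of
\begin{equation}\label{eq:ode}
\dot x(t)=\tA x(t)+\tB\xi(t),
\end{equation}
and put $\ket{\psi}=\ket{1_\xi}+\ket{E(x(t_0))}$. Then for $t\ge t_0$,
\begin{equation}\label{eq:amp}
\bra{E_j}U(t,t_0)\ket{\psi}=x_j(t),\qquad
\bra{1_\zeta}U(t,t_0)\ket{\psi}=\langle\zeta,\xi\rangle+\int_{t_0}^t\zeta^\ast(r)\,\tC x(r)\,dr .
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
We apply \eqref{eq:weak} three times, using \eqref{eq:photon} and \eqref{eq:table}. First, $\frac{d}{dt}\bra{\Phi}U\ket{\Phi}=0$, so $\bra{\Phi}U\ket{\Phi}=1$. Next, $b(t)\ket{\psi}=\xi(t)\ket{\Phi}$, so the amplitudes $y_j=\bra{E_j}U\ket{\psi}$ satisfy
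\[
\dot y=\tA y+\tB\,\xi(t)\bra{\Phi}U\ket{\Phi}=\tA y+\tB\xi,\qquad y(t_0)=x(t_0).
\]
Hence $y=x$. Finally,
\[
\frac{d}{dt}\bra{1_\zeta}U\ket{\psi}=\zeta^\ast(t)\bra{\Phi}LU\ket{\psi}=\zeta^\ast(t)\,\tC x(t),
\]
and the initial value is $\braket{1_\zeta|\psi}=\langle\zeta,\xi\rangle$. $\square$

\medskip
The main theorem follows by choosing the solution $x$ suitably.

\begin{theorem}\label{thm:main}
Let the network start in $\ket{g_1g_20}$ and be driven by a single photon with pulse shape $\xi\in L^2(\mathbb{R})$, $\|\xi\|=1$. Define $\eta$ by
\begin{equation}\label{eq:eta}
\eta[i\omega]=\tG[i\omega]\,\xi[i\omega].
\end{equation}
Then $\|\eta\|=1$ and, for all real detunings and couplings,
\begin{equation}\label{eq:limit}
\lim_{t_0\to-\infty,\ t\to\infty}\big\|U(t,t_0)\ket{1_\xi}-\ket{1_\eta}\big\|=0 .
\end{equation}
In particular, the steady-state output field state exists as a limit in trace norm, and it is the single-photon state with spectral density function \eqref{eq:eta}.
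\end{theorem}

\noindent\textbf{Proof.}
\emph{Step 1: reduction.} As $|\tG[i\omega]|=1$, the linear map $\xi\mapsto\eta$ is an isometry. As $U$ is unitary, replacing $\xi$ by $\xi'$ changes the norm in \eqref{eq:limit} by at most $2\|\xi-\xi'\|$, uniformly in $t_0$ and $t$. By density we may therefore assume that $\xi[i\omega]$ is smooth, with compact support containing neither $\dw_1$ nor $\dw_2$.

\emph{Step 2: a trajectory defined for all times.} Define $x:\mathbb{R}\to\mathbb{C}^3$ by
\begin{equation}\label{eq:x}
x_3[i\omega]=-\frac{\sqrt{\tk}\,\xi[i\omega]}{i\theta(\omega)+\tk/2},\qquad x_k[i\omega]=-\frac{\Gamma_k\,x_3[i\omega]}{\omega-\dw_k}\quad(k=1,2).
\end{equation}
These functions are smooth and compactly supported, so $x(t)$ is smooth and tends to $0$ as $t\to-\infty$. The formulas for $x_1,x_2$ are the first two rows of $i\omega x[i\omega]=\tA x[i\omega]+\tB\xi[i\omega]$. After they are substituted, the third row is the formula for $x_3$. So $x$ solves \eqref{eq:ode} on $\mathbb{R}$. Moreover, $\tC x=\eta-\xi$ by \eqref{eq:allpass}.

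\emph{Step 3: the overlap.} Lemma \ref{lem:amp} with this $x$ and $\zeta=\eta$ gives
\[
\bra{1_\eta}U\ket{1_\xi}=\langle\eta,\xi\rangle+\int_{t_0}^t\eta^\ast(r)\big(\eta(r)-\xi(r)\big)dr-\bra{1_\eta}U\ket{E(x(t_0))}.
\]
The last term has modulus at most $|x(t_0)|$, which tends to $0$. The first two terms together tend to $\|\eta\|^2=1$. Both $U\ket{1_\xi}$ and $\ket{1_\eta}$ are unit vectors, so
\[
\big\|U\ket{1_\xi}-\ket{1_\eta}\big\|^2=2-2\,\mathrm{Re}\bra{1_\eta}U\ket{1_\xi}\longrightarrow0 .
\]
This proves \eqref{eq:limit}. Norm convergence of unit vectors implies trace-norm convergence of their density operators and of their partial traces, which gives the last assertion. $\square$

\begin{remark}
The eigenvalues of $\tA$ play no role in the proof. It thus includes the marginal case $\dw_1=\dw_2$, the decoupled cases $\Gamma_k=0$, and the point $\dw_1=\dw_2=-\dw_r$, $\tk^2=16(\Gamma_1^2+\Gamma_2^2)$, at which $\tA$ cannot be diagonalized. Taking $\mu=0$ gives the result for the open loop.
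\end{remark}

\begin{remark}
If $k$ runs from $1$ to $N$ in \eqref{eq:H}, \eqref{eq:allpass} and \eqref{eq:x}, and $\mathbb{C}^3$ is replaced by $\mathbb{C}^{N+1}$, the same proof applies. This gives \cite[Theorem 4.1]{DZWW21}, where the qubit frequencies are $\omega_k=-\dw_k$, without sorting the qubits by frequency.
\end{remark}

\section{Emission from an excited qubit}\label{sec:emit}

For the two remaining results we add the energy balance of a passive system (cf.\ \cite{YJ14}). Since $\tA+\tA^\dagger=-\tC^\dagger\tC$ and $\tB=-\tC^\dagger$, every solution of \eqref{eq:ode} satisfies
\begin{equation}\label{eq:energy}
\frac{d}{dt}|x|^2=|\xi|^2-|\xi+\tC x|^2 .
\end{equation}
We write $\Gamma^2=\Gamma_1^2+\Gamma_2^2$.

\begin{lemma}\label{lem:energy}
(a) In the setting of Lemma \ref{lem:amp}, $U(t,t_0)\ket{\psi}=\ket{E(x(t))}+\ket{1_{\xi_t}}$, where $\xi_t=\xi+\tC x$ on $[t_0,t]$ and $\xi_t=\xi$ elsewhere.

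(b) If $x(t)=e^{\tA t}x(0)$, then $x_3$, $\Gamma_1x_1+\Gamma_2x_2$ and $\dw_1\Gamma_1x_1+\dw_2\Gamma_2x_2$ tend to $0$ as $t\to\infty$.
\end{lemma}

\noindent\textbf{Proof.}
(a) By \eqref{eq:amp}, the stated vector is the orthogonal projection of $U\ket{\psi}$ onto the space of all vectors $\ket{E(y)}+\ket{1_\zeta}$. By \eqref{eq:energy} it has the same norm as $\ket{\psi}$, so it equals $U\ket{\psi}$.

(b) By \eqref{eq:energy} with $\xi=0$, the function $\tC e^{\tA t}v$ lies in $L^2(0,\infty)$ for every $v$. Taking $v=\tA^nx(0)$ shows that $x_3$ and all its derivatives lie in $L^2(0,\infty)$. Hence they all tend to $0$. By the third row of $\tA$, the function $w=\Gamma_1x_1+\Gamma_2x_2$ is a linear combination of $x_3$ and $\dot x_3$, so $w\to0$ and $\dot w\to0$. By the first two rows, $\dot w=i(\dw_1\Gamma_1x_1+\dw_2\Gamma_2x_2)-i\Gamma^2x_3$, which gives the last limit. $\square$

\begin{theorem}\label{thm:emit}
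Let the joint state at $t_0=0$ be $\ket{E_1}$. Put $f(t)=\tC e^{\tA t}u_1$ for $t\ge0$ and $f(t)=0$ for $t<0$.
\begin{itemize}
\item[(i)] If $\dw_1\ne\dw_2$ and $\Gamma_1\neq0$, then $\|f\|=1$ and $U(t,0)\ket{E_1}\to\ket{1_f}$ as $t\to\infty$. The qubits end in $\ket{g_1g_2}$.
\item[(ii)] If $\dw_1=\dw_2=\delta$ and $\Gamma^2>0$, then $\|f\|^2=\Gamma_1^2/\Gamma^2$ and, as $t\to\infty$,
\[
\Big\|U(t,0)\ket{E_1}-\ket{1_f}-e^{i\delta t}\,\frac{\Gamma_2}{\Gamma^2}\big(\Gamma_2\ket{E_1}-\Gamma_1\ket{E_2}\big)\Big\|\longrightarrow0 .
\]
The state of the qubits tends to $\frac{\Gamma_1^2}{\Gamma^2}\ket{g_1g_2}\bra{g_1g_2}+\ket{d}\bra{d}$, where $\ket{d}=\frac{\Gamma_2}{\Gamma^2}(\Gamma_2\ket{e_1g_2}-\Gamma_1\ket{g_1e_2})$.
\end{itemize}
\end{theorem}

\noindent\textbf{Proof.}
Let $x(t)=e^{\tA t}u_1$. By \eqref{eq:energy}, $\|f\|^2=1-\lim_{t\to\infty}|x(t)|^2$. By Lemma \ref{lem:energy}(a), $U(t,0)\ket{E_1}-\ket{E(x(t))}\to\ket{1_f}$. It remains to find the behavior of $x(t)$.

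In case (i), Lemma \ref{lem:energy}(b) gives $x_3\to0$, $\Gamma_1x_1\to0$ and $\Gamma_2x_2\to0$. If $\Gamma_2=0$, then $x_2$ vanishes identically. So $x\to0$ for every $\Gamma_2$.

In case (ii), the first two rows of $\tA$ give $\Gamma_2x_1-\Gamma_1x_2=\Gamma_2e^{i\delta t}$. Together with $\Gamma_1x_1+\Gamma_2x_2\to0$ and $x_3\to0$, this yields $e^{-i\delta t}x(t)\to\frac{\Gamma_2}{\Gamma^2}(\Gamma_2,-\Gamma_1,0)^\top$. The state of the qubits is obtained by tracing out the cavity and the field. $\square$

\begin{remark}
With $\alpha=\Gamma_1/\Gamma_2$, the three amplitudes in (ii) are $|\alpha|/\sqrt{1+\alpha^2}$, $1/(1+\alpha^2)$ and $-\alpha/(1+\alpha^2)$, as in \cite[Theorem 2]{DCZ20}. We display the relative phase $e^{i\delta t}$, which is absorbed into the pulse shape there. The condition $\Gamma_1\ne0$ in (i) is needed because an uncoupled qubit does not decay.
\end{remark}

\section{Full inversion of a qubit}\label{sec:inv}

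In this section $\dw_1=\dw_2=\dw_r=0$. Following \cite{YJ14,DCZ20}, we drive the network with a time-reversed emission pulse. Fix a time $T$ and a qubit $k$ with $\Gamma_k\ne0$. Put $\nu_k(r)=\tC e^{\tA(T-r)}u_k$ for $r\le T$ and $\nu_k(r)=0$ for $r>T$.

By \eqref{eq:ABC}, the function $h(\tau)=\tC e^{\tA\tau}u_k$ solves $\ddot h+\frac{\tk}{2}\dot h+\Gamma^2h=0$ with $h(0)=0$ and $\dot h(0)=-i\Gamma_k\sqrt{\tk}$. Hence $\nu_k$ is purely imaginary and
\begin{equation}\label{eq:nu}
\nu_k(r)=\frac{2i\Gamma_k\sqrt{\tk}}{\chi}\left(e^{\frac{-\tk-\chi}{4}(T-r)}-e^{\frac{-\tk+\chi}{4}(T-r)}\right),\qquad r\le T,
\end{equation}
where $\chi=\sqrt{\tk^2-16\Gamma^2}$. For $\chi=0$ the formula is read as a limit.

\begin{theorem}\label{thm:inv}
Assume $\dw_1=\dw_2=\dw_r=0$ and $\Gamma_k\neq0$. Let the joint state at time $t_0$ be $\ket{1_\xi}$ with $\|\xi\|=1$. As $t_0\to-\infty$, the probability that qubit $k$ is excited at time $T$ tends to $|\langle\nu_k,\xi\rangle|^2$. The maximum of this limit over $\xi$ is $\Gamma_k^2/\Gamma^2$. Thus full inversion is possible exactly when the other qubit is decoupled from the cavity, and in that case $U(T,t_0)\ket{1_{\nu_k}}\to\ket{E_k}$.
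\end{theorem}

\noindent\textbf{Proof.}
By Lemma \ref{lem:energy}(a) the probability is $|x_k(T)|^2$, where $x$ solves \eqref{eq:ode} with $x(t_0)=0$. Using $\tA^\top=\tA$, $\tB^\top=-\tC$ and $\nu_k^\ast=-\nu_k$, we get
\[
x_k(T)=\int_{t_0}^Tu_k^\top e^{\tA(T-r)}\tB\,\xi(r)dr=\int_{t_0}^T\nu_k^\ast(r)\xi(r)dr\longrightarrow\langle\nu_k,\xi\rangle .
\]
Theorem \ref{thm:emit}(ii), with the qubits exchanged if $k=2$, gives $\|\nu_k\|^2=\Gamma_k^2/\Gamma^2$. The Cauchy--Schwarz inequality then gives the maximum. If the other coupling vanishes, then $\|\nu_k\|=1$ and $\bra{E_k}U(T,t_0)\ket{1_{\nu_k}}\to1$. For unit vectors this is convergence in norm. $\square$

\medskip
When the other qubit is decoupled we have $\Gamma^2=\Gamma_k^2$, and \eqref{eq:nu} is the pulse of \cite[Theorem 3]{DCZ20}.

\section{Conclusion}\label{sec:conclusion}

We have derived the steady-state single-photon output of the two-qubit feedback network from the defining equation of its dynamics, with no stability analysis and no inversion of a convolution. The proof evaluates one overlap along a trajectory that vanishes in the remote past, and unitarity supplies the rest. An energy balance extends the computation to emission from an excited qubit and to inversion at resonance. The argument relies on the network being lossless and holding a single excitation. Dephasing and multi-photon inputs are not covered.

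\end{document}
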